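# Label-Driven Diffusion Attains the Minimax Exponent for Noiseless Labels on Analytic Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-Supervised Diffusion Maps (SSDM) embed partially labeled data using the interpolation $\mathbf P^{1-t}\mathbf D^t$ of a label kernel and a data kernel. We determine how accurately this embedding can remove nuisance variables. We consider $N$ samples from a closed analytic $d$-dimensional manifold, a constant fraction of which are labeled. The labels are noiseless, and are a bi-Lipschitz function of an unknown $C^2$ submersion onto a closed $k$-dimensional manifold. When $t$ and the bandwidths decay at suitable polynomial rates, the embedding is a function of the label up to a root mean square error $N^{-\min\{2/d,1/k\}+\eta}$, for any $\eta>0$. A nearest-neighbor assignment then recovers the missing labels at this rate, outside an arbitrarily small fraction of the samples if $k\ge2$. No estimator has a better exponent. In comparison, averaging rules with label-independent weights cannot exceed the exponent $1/d$ in mean error. On an explicit torus, the eigenvectors of the plain product $\mathbf{PD}$ cannot exceed $2/(d+2)$ at any polynomial bandwidth above the connectivity scale. For sufficiently smooth submersions and $k\ge2$, a higher-order variant reaches the exponent $1/k$, which is free of the nuisance dimension.

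## 1 Introduction

High-dimensional observations usually depend on many latent variables, and a given task concerns only a few of them. Unsupervised manifold learning represents them all. The purpose of supervised manifold learning is to discard the others, including at samples whose labels are missing.

Mendelman & Talmon (2025) approached this goal by regarding the labels as a second modality. Their method, SSDM, takes the leading eigenvectors of $\mathbf P^{1-t}\mathbf D^t$. In their experiments it improves on unsupervised embeddings, and on their toy problem it improves greatly on the Alternating Diffusion (AD) product $\mathbf{PD}$. Their analysis, however, is a pseudo-spectral bound for $\mathbf{PD}$. It does not identify the limit of the embedding, the statistical value of supervision, or the value of the fractional power.

In this paper, we address these three questions for noiseless manifold-valued labels on a closed analytic manifold, with a constant labeled fraction and $t\to0$. The mechanism is as follows. One diffusion step mixes nuisance variables into the embedding in proportion to its duration. Shortening the step by narrowing the kernel creates sampling noise. Shortening it by taking the power $\mathbf D^t$ scales the noise down together with the step, and this remains true almost down to the distance between neighboring samples.

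Our main contributions, under the assumptions of Section 4, are the following:

- **Continuum limit and optimal exponent.** We identify the limit of SSDM and show that it attains the minimax exponent $\min\{2/d,1/k\}$. For $k\ge2$, the prediction bound omits an arbitrarily small fraction of the samples.
- **Two separations.** For $k=1$ and $d\ge3$, this exponent is twice the best possible for label-independent averaging. On an explicit example it also exceeds what the eigenvectors of $\mathbf{PD}$ can achieve above the connectivity scale.
- **Removal of the nuisance dimension.** For sufficiently smooth latent maps and $k\ge2$, changing one spectral filter gives the exponent $1/k$.

## 2 Related Work

**Products of kernels.** AD was introduced by Lederman & Talmon (2018). Talmon & Wu (2019) derived its population limit on a common manifold, and Yeh et al. (2024) analyzed the bias and variance of a landmark version. Arbel et al. (2026) relate the singular values of $A^{1-x}B^x$ to common eigenvectors of two fixed matrices. These works give no statistical rates for fractional interpolation. For SSDM, our limit is a conditionally averaged generator, as in Legoll & Lelièvre (2010).

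**Graph-based learning.** At a constant labeled fraction, Calder et al. (2020) bound the error of Laplacian learning by the order of the bandwidth, up to logarithms. Cheng & Wu (2026) approximate the heat semigroup by integer powers of the transition matrix, whereas we need times far below one step. The use of analyticity to study Gaussian kernel spectra has precedents in Belkin (2018) and Wormell & Reich (2021).

**Nuisance variables.** Berry & Harlim (2015) iterate diffusion maps toward a given feature, and Luo (2026) connects supervised Laplacian embeddings with sufficient dimension reduction. Wang (2022) and Vigder et al. (2026) use augmentations or a known group. Juditsky et al. (2009) study minimax rates for composite functions in white noise. Wu & Maggioni (2024; 2026) obtain intrinsic rates with efficient estimators when the inner map is a nearest-point projection. They allow noise, which we do not, while our inner map is an arbitrary submersion.

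## 3 Background

### 3.1 Diffusion Maps

Given a symmetric affinity matrix $\mathbf W$ with row sums $d_j$, the double normalization of Coifman & Lafon (2006) produces the stochastic matrix with entries $(\mathbf W_{ij}/d_j)/\sum_l(\mathbf W_{il}/d_l)$. The data kernel $\mathbf D$ is obtained in this way from
$$\mathbf W_D(i,j)=\exp(-|x_i-x_j|^2/4\epsilon).$$
It is similar to a symmetric matrix with spectrum in $(0,1]$, so its powers and logarithm are well defined.

### 3.2 Label-Driven Diffusion

Suppose that the first $n$ of $N=n+m$ samples are labeled. The label kernel $\mathbf P$ is obtained by the same normalization from $\mathbf W_P(i,j)=\exp(-|y_i-y_j|^2/b^2)$, $i,j\le n$. It acts as the identity on the unlabeled samples. SSDM uses the leading right eigenvectors of $\mathbf P^{1-t}\mathbf D^t$.

## 4 Setting and Method

**Data.** Let $\mathcal M\subset\mathbb R^{d_0}$ be a closed connected real-analytic submanifold of dimension $d$, with Laplace–Beltrami operator $\Delta\ge0$. The samples $x_1,\dots,x_N$ are independent with a smooth positive density $\rho$. The labeled fraction $p=n/N$ stays in a compact subset of $(0,1)$.

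**Labels.** Let $\mathcal Z\subset\mathbb R^{k_0}$ be a closed connected smooth submanifold of dimension $1\le k<d$. The labels are
$$y_i=g(z_i),\qquad z_i=\zeta(x_i),$$
where $\zeta:\mathcal M\to\mathcal Z$ and $g:\mathcal Z\to\mathbb R^{k_0}$ are unknown. The fibers of $\zeta$ carry the nuisance variables.

Fix an integer $s\ge1$, any $C^{2s}$ submersion $\zeta_0:\mathcal M\to\mathcal Z$, and $C_0>\max\{1,\|\zeta_0\|_{C^{2s}}\}$. Our bounds are uniform over the local class
$$\mathcal F_N=\{(\zeta,g):\ \|\zeta\|_{C^{2s}}\le C_0,\ \ \|\zeta-\zeta_0\|_\infty\le1/\log N,\ \ g\text{ is }C_0\text{-bi-Lipschitz}\}.$$
The label function $g\circ\zeta$ is only Lipschitz. The additional smoothness lies in its level sets.

**Parameters.** We take $\epsilon=N^{-\alpha}$, $t\epsilon=N^{-\gamma}$ and $b=N^{-\beta}$, where
$$0<\alpha<\frac{2}{d+4s-2},\qquad \alpha<\gamma<\min\Big\{2\alpha,\frac2d\Big\},\qquad s\gamma<\beta<\frac1k. \tag{1}$$
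Put $\tau=(t\epsilon)^s=N^{-s\gamma}$ and $\|u\|_N^2=N^{-1}\sum_i|u_i|^2$.

---

**Algorithm 1** SSDM of order $s$, with a constant threshold $\Lambda>0$

1. Form $\mathbf A=\exp(-(-t\log\mathbf D)^s)$, $\mathbf B=\mathbf P^{1-t}$ and $\mathbf\Gamma=\mathbf{BA}$.
2. Take a real $\|\cdot\|_N$-orthonormal basis $(v_l)$ of the invariant subspace of $\mathbf\Gamma$ for the eigenvalues of modulus at least $1-\Lambda\tau$. Set $\widehat\Psi(x_i)=(v_l(i))_l$.
3. Assign to each unlabeled $i$ a labeled $j(i)$ so as to minimize $\sum_{i>n}|\widehat\Psi(x_i)-\widehat\Psi(x_{j(i)})|^2$, using no labeled sample more than $\lceil2m/n\rceil$ times. Output $\hat y_i=y_{j(i)}$.

---

For $s=1$ we have $\mathbf\Gamma=\mathbf P^{1-t}\mathbf D^t$, so Steps 1 and 2 are SSDM with orthonormalized coordinates. Step 3 is a nearest-neighbor rule with a cap on reuse.

## 5 Theoretical Justification

The assumptions of Section 4 hold throughout this section. "With overwhelming probability" (w.o.p.) means with probability $1-O(N^{-C})$ for every $C$, uniformly over $\mathcal F_N$.

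Let $Rf=(f(x_i))_{i\le N}$, and let $\|\cdot\|$ be the $L^2$ norm. Fix $\gamma<\gamma'<\min\{2\alpha,2/d\}$ and $J=d+2$, and put $\|f\|_*=\|(1+N^{-\gamma'}\Delta)^Jf\|$.

**Proposition 1.** *W.o.p., simultaneously for all $f\in H^{2s+2J}(\mathcal M)$,*
$$\|\mathbf ARf-Re^{-\tau\Delta^s}f\|_N\le o(\tau)\,\|(1+\Delta)^sf\|_*.$$

See Appendix A.3 for the proof. The point is that the error is small relative to the shortened step $\tau$.

**Definition 1.** *Let $\Pi_0f=\mathbb E[f(x)\mid\zeta_0(x)]$. The effective operator on $\mathcal Z$ is $\mathcal L\psi=\Pi_0\Delta^s(\psi\circ\zeta_0)$, with domain $H^{2s}(\mathcal Z)$.*

This operator has discrete spectrum (Appendix A.5). We always take $\Lambda$ different from the real parts of its eigenvalues. Let $\lambda_1,\dots,\lambda_{r_\Lambda}$ be the eigenvalues with real part below $\Lambda$, counted with algebraic multiplicity. Let $\mathcal V$ be the corresponding real invariant subspace.

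**Theorem 1 (Embedding).** *W.o.p., the eigenvalues of $\mathbf\Gamma$ of modulus at least $1-\Lambda\tau$ are $1-\tau(\lambda_l+o(1))$, $l\le r_\Lambda$, and there is a random map $\Psi:\mathcal Z\to\mathbb R^{r_\Lambda}$ such that*
$$\frac1N\sum_{i=1}^N|\widehat\Psi(x_i)-\Psi(z_i)|^2\le C\tau^2. \tag{2}$$
*The components of $\Psi$ are within $o(1)$ in $H^1$ of a basis of $\mathcal V$ that is orthonormal for the law of $\zeta_0(x)$. If $2s>1+k/2$, the same holds in $C^1$.*

**Theorem 2 (Prediction).** *Let $\eta>0$, and let $\Lambda$ be a sufficiently large constant. W.o.p. there is a set $I$ of at least $(1-\eta)m$ unlabeled samples with*
$$\frac1m\sum_{i\in I}|\hat y_i-y_i|^2\le C\tau^2.$$
*If $2s>1+k/2$, then $I$ can be taken to contain all the unlabeled samples.*

See Appendices A.5 and A.6 for the proofs.

**Theorem 3 (Lower bounds).** *The following hold for large $N$, with a constant $c>0$.*

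*(a) For every estimator there is a pair in $\mathcal F_N$ for which the expected fraction of unlabeled samples with $|\hat y_i-y_i|\ge cN^{-\min\{2s/d,1/k\}}$ is at least $c$.*

*(b) Fix $\eta>0$. Suppose $\hat y_i=\sum_{j\le n}w_{ij}y_j$, where the weights depend only on $x_1,\dots,x_N$ and are bounded by a fixed power of $N$. Then for some pair in $\mathcal F_N$,*
$$\mathbb E\,\frac1m\sum_{i>n}|\hat y_i-y_i|\ge N^{-1/d-\eta}.$$

See Appendix A.7 for the proof. Part (b) holds for every $s$. With label-independent tuning, it covers Laplacian learning and any unsupervised embedding followed by nearest-neighbor regression or by Step 3.

**Corollary 1.** *Theorems 1 and 2 hold with $\tau=N^{-\kappa}$ for any*
$$0<\kappa<\min\Big\{\frac{2s}d,\ \frac1k,\ \frac{4s}{d+4s-2}\Big\}.$$
*This minimum equals the minimax exponent $\min\{2s/d,1/k\}$ if $s=1$, if $d\ge4s-2$, or if $k\ge2$. In particular, it equals $1/k$ when $k\ge2$ and $2s\ge d/k$.*

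Indeed, (1) holds with $\gamma=\kappa/s$, with $\alpha$ slightly above $\gamma/2$, and with any $\beta\in(\kappa,1/k)$. The third term is at least $2s/d$ when $d\ge4s-2$, and exceeds $1/2$ otherwise.

## 6 Comparison with Alternating Diffusion

### 6.1 Toy Problem

The toy problem of Mendelman & Talmon (2025) has three angles, one of which is the label. We consider a sheared version. Let $\mathcal M=(S^1)^d\subset\mathbb R^{2d}$, $d\ge3$, with uniform density and angles $x^1,\dots,x^d$. Let $\zeta(x)=x^1+\sin x^2\pmod{2\pi}$.

**Theorem 4.** *In this example, let $\epsilon=N^{-\alpha}$ with any $0<\alpha<2/d$, and let $b>0$ be arbitrary. For each $C_1$ there is $c>0$ such that, for large $N$, the following holds with probability at least $0.9$. Every eigenvector $v$ of $\mathbf{PD}$ and every $\psi$ with $\|\psi\|_{H^2(S^1)}\le C_1$ and $\|\psi'\|\ge1/C_1$ satisfy*
$$\|v-R(\psi\circ\zeta)\|_N\ge cN^{-2/(d+2)}.$$

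See Appendix A.8 for the proof. In this example, the proof of Theorem 1 places the leading nonconstant eigenvectors of $\mathbf P^{1-t}\mathbf D^t$ within $C\tau$ of such functions. For $d=3$, $k=1$ and $s=1$, the results read as follows.

| Method | Error measured | Exponent of $1/N$ |
|---|---|---|
| Label-independent averaging | prediction | at most $1/3$ |
| $\mathbf{PD}$ | embedding | at most $2/5$ |
| $\mathbf P^{1-t}\mathbf D^t$ | both | any value below $2/3$ |
| Any estimator | prediction | at most $2/3$ |

### 6.2 Complexity

Algorithm 1 consists of three spectral decompositions and one assignment problem, each of cubic cost. The analysis assumes exact arithmetic. Eigenvalues of $\mathbf D$ of order $e^{-1/t}$ matter, so the working precision must grow as $t$ decreases.

## 7 Conclusion

In our model, fractional interpolation lets label-driven diffusion exploit smooth level sets that label-independent averaging cannot use, and it does so with the optimal exponent. The results are asymptotic, with constants that depend on the dimensions and the geometry. They do not cover label noise, discrete labels, latent maps with critical points, or fixed $t\in(0,1)$. They also do not cover the SVD and shrinkage steps in the implementation of Mendelman & Talmon (2025).

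# Appendix A. Theoretical Justification: Proofs

## A.1 Sampling Estimates

Constants $C,c$ do not depend on $N$. The symbol $\delta$ denotes a deterministic quantity of order $N^{-c}$, which may change between occurrences. To obtain uniformity, we argue along an arbitrary sequence of pairs in $\mathcal F_N$. Put
$$h=\sqrt\epsilon,\quad \ell=\sqrt{t\epsilon},\quad Y=\epsilon\Delta,\quad A_0=e^{-\tau\Delta^s},\quad L_*=N^{\gamma'-\alpha},\quad \sigma=\frac{\log N}{\sqrt{Nh^d}}.$$
By (1), $tL_*\ge N^c$, $\epsilon L_*\le\delta$ and $\sigma h^{1-2s}\le\delta$.

Call a deterministic linear map $S$ from a separable Hilbert space to functions on $\mathcal M$ *admissible* if $\|Su\|\le C\|u\|$ and $\|Su\|_\infty^2\le CN^{1-c}\|u\|^2$.

**Lemma 1.** *(a) If $S,S'$ are admissible, then w.o.p., for all $u,u'$,*
$$\Big|\frac1N\sum_iSu(x_i)\overline{S'u'(x_i)}-\int Su\,\overline{S'u'}\,\rho\Big|\le\delta\|u\|\|u'\|.$$
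*The same holds for averages over the labeled or the unlabeled samples.*

*(b) W.o.p., $|N^{-1}\sum_iG(x_i)-\int G\rho|\le\sigma\|(1+Y)^JG\|_{L^1}$ for all smooth $G$.*

*Proof.* (a) By direct sums and polarization, take $S=S'$, and write $Su(x)=\langle u,a_x\rangle$. Oliveira (2010, Lemma 1) gives the following dimension-free bound. If $\|a_x\|\le M$ and $\|\mathbb E\,a_x\otimes a_x\|\le1$, then the empirical second moment deviates by more than $\delta$ in norm with probability at most $4N^2\exp(-N\delta^2/(16M^2+8M^2\delta))$. After rescaling, this applies with $M^2\le CN^{1-c}$.

(b) By the heat kernel bounds, $(1+Y)^{-J}$ has a nonnegative kernel of unit mass, bounded by $Ch^{-d}$, with gradient bounded by $Ch^{-d-1}$. Bernstein's inequality and a polynomial net bound the empirical deviation of all its sections by $\sigma$. Integrate these deviations against $(1+Y)^JG$. ∎

We apply Lemma 1 finitely many times and work on the resulting event. Let
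$$K_\theta(x,y)=(4\pi\theta)^{-d/2}e^{-|x-y|^2/4\theta},$$
also regarded as an operator on $L^2(\mathcal M)$, and let $K=K_\epsilon$. Define
$$\hat\rho=\frac1N\sum_jK(\cdot,x_j),\qquad q=\frac1N\sum_j\frac{K(\cdot,x_j)}{\hat\rho(x_j)},\qquad \hat Df=\frac1{Nq}\sum_j\frac{K(\cdot,x_j)f(x_j)}{\hat\rho(x_j)}.$$
Then $\mathbf DR=R\hat D$. Define $\bar\rho,\bar q,\bar D$ in the same way, with integrals against $\rho$ in place of averages.

**Lemma 2.** *For each $r$, $h^r|\nabla^r(\hat\rho-\rho)|+h^r|\nabla^r(q-1)|\le\delta$. For each $i\ge0$ and $0\le r\le2s-2$,*
$$\|(1+Y)^i(\hat D-e^{-Y})f\|_{H^r}\le\delta\epsilon\,\|(1+Y)^{i+J}f\|_{H^{r+2}}. \tag{3}$$

*Proof.* We have $h^r|\nabla^rK|\le CK_{2\epsilon}$, for derivatives in both variables. Apply Lemma 1(b) successively to the derivatives of $\hat\rho$, of $q$, and of $q\hat Df$. This bounds $h^r\nabla^r(\hat\rho-\bar\rho)$ and $h^r\nabla^r(q-\bar q)$ by $C\sigma$, and gives
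$$h^r|\nabla^r(\hat D-\bar D)f|(x)\le C\sigma\sum_{i\le2J}h^i\,(K_{2\epsilon}|\nabla^if|)(x). \tag{4}$$
Both operators fix constants, so on the right we may replace $f$ by $f-f(x)$. The right side then has $L^2$ norm at most $C\sigma h\|(1+Y)^Jf\|_{H^1}$. This holds for every $r$. Since $\sigma h^{1-r}\le\delta\epsilon$ for $r\le2s-2$, the bound (3) holds for $\hat D-\bar D$.

The usual Laplace expansion gives $\bar\rho=\rho+O(\epsilon)$ and $\bar q=1+O(\epsilon)$ in every $C^r$. In the coordinates $y=\exp_x(hv)$, the kernels of $\bar D$ and $e^{-Y}$ both have the form
$$(4\pi)^{-d/2}e^{-|v|^2/4}+O(\epsilon e^{-c|v|^2}),$$
with the same bound on $x$-derivatives of the error, up to a remainder kernel that is $O(\epsilon^2)$ in $C^r(\mathcal M\times\mathcal M)$. For $e^{-Y}$ this is the heat parametrix (Berline et al., 1992, Chapter 2). Subtracting $f(x)$ again gives
$$\|(\bar D-e^{-Y})f\|_{H^r}\le C\epsilon^{3/2}\|f\|_{H^{r+1}}\quad\text{for every }r, \tag{5}$$
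which completes the proof. ∎

Equip $\mathbb C^N$ with the inner product with weights $q(x_i)/(N\hat\rho(x_i))$. It makes $\mathbf D$ self-adjoint, and its norm is equivalent to $\|\cdot\|_N$. The Sobolev bound $\|f\|_\infty^2\le CN^{\gamma'd/2}\|f\|_*^2$ and Lemmas 1 and 2 give
$$\langle Rf,Rf'\rangle=\langle f,f'\rangle+O(\delta)\|f\|_*\|f'\|_*. \tag{6}$$

## A.2 A Multiplicative Comparison with the Heat Kernel

An additive bound such as (5) says nothing about exponentially small eigenvalues. These are controlled by the next lemma, which is the only place where analyticity is used.

**Lemma 3.** *For $1\le L\le2L_*$, as quadratic forms,*
$$e^{-C\epsilon L^2}(e^{-Y}+e^{-L})\le K+e^{-L}\le e^{C\epsilon L^2}(e^{-Y}+e^{-L}).$$

*Proof.* Let $\mathsf N_x$ be the normal projection at $x$, and let $0<\theta\le\epsilon$. The vector $\Delta x$ is normal, and differentiation gives
$$(\partial_\theta+\Delta_x)K_\theta=\Big(\frac{|\mathsf N_x(x-y)|^2}{4\theta^2}-\frac{\Delta x\cdot\mathsf N_x(x-y)}{2\theta}\Big)K_\theta.$$
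Choose $a<1$ so close to $1$ that $L_*^{2-a}\epsilon^a\to0$.

The map $u\mapsto u-\operatorname{proj}_{\mathcal M}u$ is analytic near $\mathcal M$, vanishes on $\mathcal M$, and has differential $\mathsf N_x$ there. Extend this map, and $\Delta x$, to $\mathbb R^{d_0}$ using a Gevrey cutoff of order $1/a$. Taylor's formula then writes $\mathsf N_x(x-y)$, for $x,y\in\mathcal M$, as a quadratic form in $x-y$ with Gevrey coefficients.

The kernel above is therefore a finite sum of terms
$$\chi(x,y)\,\mathsf m\big((x-y)/\sqrt\theta\big)K_\theta(x,y),$$
where $\mathsf m$ is a monomial of degree $2$ or $4$, and $\chi$ is a fixed compactly supported Gevrey function. In particular, $|\hat\chi(\omega,\omega')|\le Ce^{-c|\omega|^a-c|\omega'|^a}$.

Let $\hat f(\xi)=\int_{\mathcal M}f(x)e^{-\mathrm i\xi\cdot x}$. With a normalizing constant $c_\theta$,
$$Q_\theta(f):=\langle f,K_\theta f\rangle=c_\theta\int e^{-\theta|\xi|^2}|\hat f(\xi)|^2d\xi\le C\|f\|^2.$$
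Fourier expansion of $\chi$ and the Cauchy–Schwarz inequality bound $|\langle f,(\partial_\theta K_\theta+\Delta K_\theta)f\rangle|$ by $C\int e^{-c|\omega|^a}I(\omega)\,d\omega$, where
$$I(\omega)=c_\theta\int(1+\theta|\xi|^2)^2e^{-\theta|\xi|^2}|\hat f(\xi+\omega)|^2d\xi.$$
Comparison with $Q_{\theta/2}(e^{-\mathrm i\omega\cdot x}f)$ shows that $I(\omega)\le C\|f\|^2$, and that the region $\theta|\xi|^2>4L$ contributes at most $Ce^{-L}\|f\|^2$. Our choice of $a$ gives $L=o((L/\theta)^{a/2})$, so the frequencies $|\omega|>\sqrt{L/\theta}$ also contribute at most $Ce^{-L}\|f\|^2$. In the remaining region,
$$\theta|\xi+\omega|^2\le\theta|\xi|^2+5\sqrt{\theta L}\,|\omega|\le\theta|\xi|^2+o(1)|\omega|^a.$$
Hence
$$|\langle f,(\partial_\theta K_\theta+\Delta K_\theta)f\rangle|\le CL^2\big(Q_\theta(f)+e^{-L}\|f\|^2\big).$$

Now put $G(\theta)=Q_\theta(e^{-(\epsilon-\theta)\Delta/2}f)+e^{-L}\|f\|^2$. The last bound gives $|G'|\le CL^2G$. The values $G(0+)$ and $G(\epsilon)$ are the two forms in the statement, and Gronwall's inequality concludes the proof. ∎

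## A.3 Proof of Proposition 1

Let $X=-\log\mathbf D$. Subscripts denote spectral projections, as in $X_{\ge a}$ and $Y_{\le a}$. On the range of $Y_{\le2L_*}$, the norms $\|\cdot\|_*$ and $\|\cdot\|$ are equivalent.

**Step 1: separation of spectral subspaces.** Fix $0<\vartheta<1/2$. We claim that if $0\le a<a'\le L_*$ and $1+a'\ge(1+\vartheta)(1+a)$, then
$$\|X_{\ge a'}RY_{\le a}\|\le\delta\Big(\frac{1+a}{1+a'}\Big)^s,\qquad \|X_{\le a}RY_{[a',L_*]}\|\le\delta. \tag{7}$$

Let $\mathcal H=K^{1/2}L^2$ be the reproducing kernel space of $K$. The map $Z:\mathcal H\to\mathbb C^N$, $ZF=R(F/q)$, satisfies $ZZ^*=\mathbf D$. Lemma 3 gives $\|Y_{\ge L}F\|\le Ce^{-L/2+C\epsilon L^2}\|F\|_{\mathcal H}$. Schur's test for $(1+Y)^iK(1+Y)^i$ gives $\|(1+Y)^iF\|\le C_i\|F\|_{\mathcal H}$ for every $i$. Interpolating, we obtain for every $\eta>0$
$$\|Y_{\ge L}F\|_*\le C_\eta e^{-(1/2-\eta)L}\|F\|_{\mathcal H},\qquad1\le L\le2L_*. \tag{8}$$

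Suppose that $a'\ge1$. For $f=Y_{\le a}f$, put $F=K(K+e^{-a'})^{-1}f$. Inverting Lemma 3,
$$\|F\|_{\mathcal H}^2+e^{a'}\|f-F\|^2=\langle f,(K+e^{-a'})^{-1}f\rangle\le e^{a+C\epsilon a'^2}\|f\|^2.$$
Together with (8) at $L=2a'$, this gives $\|f-F\|_*\le Ce^{-ca'}\|f\|$. Since $\|X_{\ge a'}Z\|\le e^{-a'/2}$,
$$\|X_{\ge a'}R(f/q)\|\le Ce^{-ca'}\|f\|. \tag{9}$$
Splitting a general function $G$ at $Y=a'/2$ now yields, for every $i$,
$$\|X_{\ge a'}R(G/q)\|\le C_i\,a'^{-i}\|(1+Y)^iG\|_*. \tag{10}$$
Write $f=f/q+G/q$ with $G=(q-1)f$. By Lemma 2 and the Leibniz rule, $\|(1+Y)^sG\|_*\le\delta(1+a)^s\|f\|$. Thus (9) and (10) prove the first bound in (7) whenever $a'\ge c_1\log N$, for any fixed $c_1>0$.

In the same range, let $u=X_{\le a}u$ be a unit vector. Then $u=ZF$ with $F=Z^*\mathbf D^{-1}u$ and $\|F\|_{\mathcal H}\le e^{a/2}$. By (8) with small $\eta$, and because $q=1+O(\delta)$,
$$u=RF_<+O(\delta),\qquad F_<=Y_{<a'}F. \tag{11}$$
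By (6), $\|F_<\|\le2$, and the second bound in (7) follows from (6) as well.

It remains to treat $a'<c_1\log N$. By (3),
$$\|(\mathbf DR-Re^{-Y})Y_{\le\log N}\|\le N^{-c_2}$$
for some $c_2\in(0,1)$. Take $c_1=c_2/2$. If self-adjoint operators $U,V$ have spectra in two half-lines at distance $\mathsf g>0$, then $\|S\|\le\|US-SV\|/\mathsf g$ (Davis & Kahan, 1970). Here $\mathsf g=e^{-a}-e^{-a'}\ge cN^{-c_1}$. This proves (7) on the range of $Y_{\le\log N}$, with logarithmic factors absorbed in $\delta$. The part $Y_{(\log N,L_*]}$ is covered by the previous case.

**Step 2: functional calculus.** Let $i\in\{0,s\}$. Suppose that $|\varphi(x)|+(1+x)|\varphi'(x)|\le C(1+x)^i$, and that $\varphi$ varies by at most $\delta$ on $[L_*,\infty)$. Then
$$\|(\varphi(X)R-R\varphi(Y))f\|\le o(1)\|(1+Y)^if\|\qquad\text{for }f=Y_{\le L_*}f. \tag{12}$$

To prove this, divide $[0,L_*]$ into the $O(\log N)$ shells $(1+\vartheta)^l\le1+x<(1+\vartheta)^{l+1}$. For $X$, extend the last shell to infinity. Let $f_l$ be the part of $f$ in shell $l$, and let $\varphi^{(l)}$ be a value of $\varphi$ on that shell. The vector in (12) equals
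$$\sum_l(\varphi(X)-\varphi^{(l)})Rf_l+R\sum_l(\varphi^{(l)}-\varphi(Y))f_l.$$
By orthogonality, the second sum has norm at most $C\vartheta\|(1+Y)^if\|$, with $C$ independent of $\vartheta$. The same bound holds for the part of the first sum lying in $X$-shells $l'$ with $|l'-l|\le1$. By (7), each of the other $O(\log^2N)$ pairs contributes at most $\delta\|(1+Y)^if\|$. Let $N\to\infty$, and then $\vartheta\to0$.

**Step 3: conclusion.** Put
$$\varphi_0(x)=e^{-(tx)^s},\qquad\varphi_1=t^{-s}(1-\varphi_0),\qquad\varphi_2(x)=\frac{\varphi_1(x)}{(1-e^{-x})^s}.$$
These satisfy the conditions of Step 2 with $i=0,s,s$, respectively. We have
$$\mathbf AR-RA_0=-t^s(\varphi_1(X)R-R\varphi_1(Y)).$$
We split $f$ into three spectral ranges.

For $Y>L_*$, the error is at most $C\|f\|_*\le C(tL_*)^{-s}\tau\|\Delta^sf\|_*$.

For $1<Y\le L_*$, (12) bounds it by $o(t^s)\|Y^sf\|=o(\tau)\|\Delta^sf\|$.

For $Y\le1$, expand $(1-\hat D)^s$ around $(1-e^{-Y})^s$. Apply (3) and $\|(1-e^{-Y})f\|_{H^r}\le\epsilon\|f\|_{H^{r+2}}$ to the factors. This gives
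$$(1-\mathbf D)^sRf=R(1-e^{-Y})^sf+Ru,$$
where $\|(1+Y)^iu\|\le\delta\epsilon^s\|f\|_{H^{2s}}$ for each $i$. Summing (10) dyadically, with $G=qu$ and $i=s+1$, gives $\|\varphi_2(X)Ru\|\le\delta\epsilon^s\|f\|_{H^{2s}}$. Applying (12) with $\varphi_2$ to $(1-e^{-Y})^sf$ proves Proposition 1. ∎

We record one more consequence. The operator $\mathbf AX_{>L_*/2}$ is negligible, so (11) and (6) give $\mathbf A=RY_{\le L_*}R^*\mathbf A+O(\delta)$. Take adjoints and apply (12) with $\varphi_0$. Since $RA_0Y_{>L_*}R^*$ is also negligible,
$$\|\mathbf A-RA_0R^*\|=o(1). \tag{13}$$

## A.4 The Label Step

Let $\Pi f=\mathbb E[f(x)\mid\zeta(x)]$, and identify a function $\psi$ on $\mathcal Z$ with $\psi\circ\zeta$. Since $\zeta\to\zeta_0$ in $C^1$, there are finitely many charts $(z,v)$ in which $\zeta(z,v)=z$, bounded in $C^{2s}$ together with their inverses. In these charts, $\Pi$ is integration in $v$ against weights bounded in $C^{2s-1}$. Consequently, uniformly in $N$:

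- $\|\psi\circ\zeta\|_{H^r}\asymp\|\psi\|_{H^r}$ for $r\le2s$.
- $\Pi$ is bounded on $H^r$ and $C^r$ for $r\le2s-1$, and $\Pi\to\Pi_0$ strongly on $L^2$.
- $\|\Pi f\|_{C^1}\le C\|f\|_{H^r}$ for $1+k/2<r\le2s$, by the trace theorem.

Define
$$B_0=1-p(1-\Pi),\qquad T=A_0B_0,\qquad\|f\|_{\mathcal X}=\tau\|(1+\Delta)^sf\|_*+\|f-\Pi f\|.$$
This norm is uniformly equivalent to a Hilbert norm.

**Lemma 4.** *We have $\|\mathbf B\|\le C$, and*
$$\|R(f-\Pi f)\|+\|(1-\mathbf B)Rf\|\le C\|f\|_{\mathcal X},\qquad\|\mathbf{AB}Rf-RTf\|\le o(1)\|f\|_{\mathcal X}.$$

*Proof.* Let $\|f\|_{\mathcal X}=1$, $\psi=\Pi f$, $f^\perp=f-\psi$ and $\ell_*=N^{-\gamma'/2}\le\ell$. Dyadic Sobolev bounds give $\|f\|_{C^{2s-1}}\le C\tau^{-1}\ell_*^{1-d/2}\log N$. By interpolation,
$$\|f^\perp\|_\infty\le C\big(\ell^{-d/2}\|f^\perp\|+\ell^{2s-1}\|f^\perp\|_{C^{2s-1}}\big)\le C\ell_*^{-d/2}\log N.$$
So $f\mapsto f^\perp$ is admissible, and $\|Rf^\perp\|\le C$.

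Partition $\mathcal Z$ into the Voronoi cells of a maximal $b$-separated set. Since $Nb^k\ge N^c$, w.o.p. each cell contains $1+o(1)$ times its expected numbers of labeled and unlabeled samples. On each cell, let $\psi_b$ be the mean of $\psi$ over the $b$-ball about the center. Then
$$\|\psi-\psi_b\|\le Cb\|\nabla\psi\|,\qquad\|\psi-\psi_b\|_\infty\le Cb\|\nabla\psi\|_\infty.$$
So $f\mapsto\tau(\psi-\psi_b)/b$ is admissible, and
$$\|R(\psi-\psi_b)\|\le C(b/\tau)\|f\|_{\mathcal X}. \tag{14}$$

Let $W(z,z')=b^{-k}e^{-|g(z)-g(z')|^2/b^2}$, $\nu(z)=\mathbb E\,W(z,z_1)\asymp1$, and $\hat\nu_i=n^{-1}\sum_{j\le n}W(z_i,z_j)$. Bernstein's inequality gives $\hat\nu_i=\nu(z_i)+O(\delta)$ for all $i\le n$, w.o.p. The labeled block of $\mathbf P$ is a nonnegative self-adjoint contraction for an equivalent inner product, in which
$$\langle u,\mathbf Pu\rangle_P=\frac1{n^2}\sum_{i,j\le n}\frac{W(z_i,z_j)}{\hat\nu_i\hat\nu_j}u_i\bar u_j.$$
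Thus $\|\mathbf B\|\le C$. For $t\le1/2$, the spectral theorem gives
$$\|(1-\mathbf B)u\|_P^2\le\langle u,(1-\mathbf P)u\rangle_P,\qquad\|\mathbf Bu\|_P^2\le\langle u,\mathbf Pu\rangle_P.$$

The first inequality and the cell counts give
$$\|(1-\mathbf B)R\psi_b\|^2\le C\iint b^{-k}e^{-c|z-z'|^2/b^2}|\psi_b(z)-\psi_b(z')|^2\le Cb^2\|\nabla\psi\|^2.$$
With (14), this yields $\|(1-\mathbf B)R\psi\|\le Cb/\tau\le\delta$.

Apply the second inequality to the labeled part of $Rf^\perp$. By Schur's test, replacing $\hat\nu_i$ by $\nu(z_i)$ costs $O(\delta)$. The resulting form equals
$$\sup_G\Big|\frac1n\sum_{i\le n}f^\perp(x_i)\frac{G(z_i)}{\nu(z_i)}\Big|^2,$$
where $G$ ranges over the unit ball of the reproducing kernel space of $W$. The map $G\mapsto G/\nu$ is admissible, because $\|G\|\le C$ and $\|G\|_\infty^2\le b^{-k}$ on that ball. Its range is orthogonal to $f^\perp$ in $L^2(\rho)$. So the supremum is at most $\delta$.

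Writing $\mathbf 1_n$ for the projection onto the labeled coordinates, we conclude that
$$(1-\mathbf B)Rf=\mathbf 1_nRf^\perp+O(\delta).$$
Finally, apply Lemma 1(a) to $f\mapsto f^\perp$ and to $\rho^{-1}(1+N^{-\gamma'}\Delta)^JA_0$ on $L^2$. By duality,
$$\|A_0R^*\mathbf 1_nRf^\perp-pA_0f^\perp\|_*\le\delta.$$
By (13), $\mathbf A(1-\mathbf B)Rf=RA_0(1-B_0)f+o(1)$. Proposition 1 gives $\mathbf ARf=RA_0f+o(1)$. Subtracting proves the lemma. ∎

## A.5 Proof of Theorem 1

**Step 1: the effective operator.** In Steps 1–3 we work in $L^2(\rho)$. There $\Pi$ and $\tilde\Delta=\rho^{-1/2}\Delta\rho^{1/2}$ are self-adjoint.

On functions of $z$, the operator $\tilde{\mathcal L}=\Pi\tilde\Delta^s$ is symmetric, nonnegative and uniformly elliptic of order $2s$. Its principal symbol $\mathbb E[|d\zeta^\top\xi|^{2s}\mid z]$ is uniformly Lipschitz in $z$, and its other coefficients are bounded. By elliptic $L^2$ theory, $\tilde{\mathcal L}+1:H^{2s}\to L^2$ has a uniformly bounded inverse.

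For $\zeta=\zeta_0$, the difference $\mathcal L-\tilde{\mathcal L}$ has order at most $2s-1$. We use Keldysh's theorem (Gohberg & Krein, 1969, §V.10). It states that a relatively compact perturbation of a nonnegative self-adjoint operator with Schatten-class resolvent has discrete spectrum and a complete system of generalized eigenfunctions. Moreover, only finitely many eigenvalues lie outside any sector about the positive axis. This applies to $\mathcal L$. Applying a resolvent of $\mathcal L$ shows that its generalized eigenfunctions span a dense subspace of $H^{2s}(\mathcal Z)$.

**Step 2: a uniform regularity estimate.** Put
$$\|f\|_{\mathcal Y}=\tau\|f\|+\|(1-\Pi)f\|+\|(1-A_0)f\|.$$
We claim that for all complex $\mu$ with $|\mu|\ge1-\Lambda\tau$,
$$\|f\|_{\mathcal Y}+|1-\mu|\,\|f\|\le C\|(\mu-T)f\|+C\tau\|f\|. \tag{15}$$

First replace $A_0$ by $\tilde A=e^{-\tau\tilde\Delta^s}$, and let
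$$Q=B_0^{-1}-\tilde A=\frac p{1-p}(1-\Pi)+(1-\tilde A)\ge0.$$
Suppose that $(Q+\tau)f=\tau u$ with $\|u\|=1$. Set $\psi=(\tilde{\mathcal L}+1)^{-1}\Pi u$, which is bounded in $H^{2s}$. Then
$$(Q+\tau)(f-\psi)=\tau(u-\psi-\tilde\Delta^s\psi)+(\tau\tilde\Delta^s-1+\tilde A)\psi.$$
The first term has norm $O(\tau)$ and is annihilated by $\Pi$. Because $0\le x-1+e^{-x}\le x(1-e^{-x})$, the second term is $(1-\tilde A)^{1/2}$ applied to a function of norm $O(\tau)$.

Hence $\mathcal E=\langle f-\psi,(Q+\tau)(f-\psi)\rangle$ satisfies $\mathcal E\le C\tau\sqrt{\mathcal E}$. This gives $\|(1-\Pi)f\|\le C\tau$. Since $\|f\|\le1$, the equation also gives $\|(1-\tilde A)f\|\le C\tau$. By homogeneity,
$$\|(1-\Pi)f\|+\|(1-\tilde A)f\|\le C\|(Q+\tau)f\|\quad\text{for all }f.$$

Apply this to $B_0f$, using $QB_0=1-\tilde AB_0$. The operator $\tilde AB_0$ is self-adjoint for $\langle B_0\cdot,\cdot\rangle$, with spectrum in $[0,1]$. On that interval,
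$$|1-x|+|1-\mu|\le3|\mu-x|+2\Lambda\tau.$$
This proves (15) with $\tilde A$ in place of $A_0$.

To return to $A_0$, note that $\Delta^s-\tilde\Delta^s$ has order at most $2s-1$. Duhamel's formula gives
$$\|(A_0-\tilde A)f\|\le C\min\{\tau\|f\|_{H^{2s-1}},\ \ell\|f\|\}.$$
Split $f$ at $\tau\tilde\Delta^s=1$ and interpolate. For each $\eta>0$ and large $N$, we obtain
$$\|(A_0-\tilde A)f\|\le\eta\|(1-\tilde A)f\|+C_\eta\tau\|f\|.$$
Applying this to $f$ and $B_0f$, and absorbing the terms with $\eta$, proves (15).

**Step 3: the continuum resolvent.** Suppose that $\|f_N\|_{\mathcal Y}\le C\tau$. Then $A_0f_N$ is bounded in $H^{2s}$. Along a subsequence, $f_N$ therefore converges in $L^2$ to some $\psi=\Pi_0\psi\in H^{2s}$.

The functions $\tau^{-1}(1-A_0)B_0f_N$ are bounded in $L^2$ and converge to $\Delta^s\psi$ as distributions. Since $\Pi B_0=\Pi$,
$$\tau^{-1}\Pi(1-T)f_N\rightharpoonup\mathcal L\psi. \tag{16}$$

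Fix a small $\eta>0$. Let $\Omega$ be the set of $\mu$ with $|\mu|\ge1-\Lambda\tau$ and $|(1-\mu)/\tau-\lambda_l|\ge\eta$ for all $l\le r_\Lambda$. For large $N$,
$$\|f\|_{\mathcal Y}\le C\|(\mu-T)f\|,\qquad\mu\in\Omega. \tag{17}$$
Otherwise, (15) would give unit functions $f_N$ and points $\mu_N\in\Omega$ with $\|f_N\|_{\mathcal Y}\le C\tau$, with $(\mu_N-T)f_N=o(\tau)$, and with $(1-\mu_N)/\tau$ bounded. By (16), a limit of $(1-\mu_N)/\tau$ would be an eigenvalue of $\mathcal L$ with real part at most $\Lambda$. This contradicts the definition of $\Omega$.

Since $T$ is compact, $\mu-T$ is invertible on $\Omega$. Let $\mathcal C\subset\Omega$ be the union of the circles $|(1-\mu)/\tau-\lambda_l|=\eta$. It has length $O(\tau)$. If $u_N\rightharpoonup u$ and $\mu_N\in\mathcal C$ with $(1-\mu_N)/\tau\to\lambda$, then (16) and (17) give
$$\tau(\mu_N-T)^{-1}u_N\to(\mathcal L-\lambda)^{-1}\Pi_0u\quad\text{in }L^2.$$
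The limit operator is compact, so the convergence holds in operator norm, uniformly on $\mathcal C$. Hence the Riesz projection $E_N$ of $T$ for $\mathcal C$ converges in norm to $E\Pi_0$, where $E$ is the Riesz projection of $\mathcal L$ for $\lambda_1,\dots,\lambda_{r_\Lambda}$. In particular, $E_N$ has rank $r_\Lambda$.

The spectral theorem gives $\|Tf\|_{\mathcal X}\le C\|f\|_{\mathcal Y}$. Since
$$E_N=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\mu^{-1}T(\mu-T)^{-1}d\mu,$$
we have $\|f\|_{\mathcal X}\le C\tau\|f\|$ on the range of $E_N$.

**Step 4: the discrete resolvent.** For $w\in\mathbb C^N$ and $\mu\in\Omega$, put
$$u=A_0R^*\mathbf Bw,\qquad f=(\mu-T)^{-1}u,\qquad G_\mu w=\mu^{-1}(w+Rf).$$
By (6) and duality, $\|u\|_{\mathcal X}\le C\|w\|$. From $\mu f=u+Tf$ and (17), $\|f\|_{\mathcal X}\le C\|w\|$. Lemma 4 and (13) now give
$$(\mu-\mathbf{AB})G_\mu w=w+\mu^{-1}(Ru-\mathbf{AB}w)+o(\|w\|)=w+o(\|w\|).$$
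Thus $\mathbf{AB}$ has no eigenvalue in $\Omega$, and
$$(\mu-\mathbf{AB})^{-1}=G_\mu(1+o(1)),\qquad\|G_\mu\|\le C/\tau. \tag{18}$$

Let $\widehat E$ be the Riesz projection of $\mathbf{AB}$ for $\mathcal C$. Integrating (18) gives $\widehat E=RE_NA_0R^*\mathbf B+o(1)$. Therefore its rank is at most $r_\Lambda$.

Conversely, let $f$ be a unit function in the range of $E_N$. Apply Lemma 4 to $(\mu-T)^{-1}f$, whose $\mathcal X$ norm is bounded. We obtain
$$(\mu-\mathbf{AB})^{-1}Rf=R(\mu-T)^{-1}f+o(1/\tau).$$
Integration gives $\widehat ERf=Rf+o(1)$. By (6), the rank of $\widehat E$ is exactly $r_\Lambda$, and its range is within $o(1)$ of $R\operatorname{Ran}E_N$.

The same argument applies to each circle separately, and $\eta$ is arbitrary. Since $\mathbf{AB}$ and $\mathbf\Gamma=\mathbf{BA}$ have the same eigenvalues, the eigenvalue statement follows.

**Step 5: the embedding.** Integrating the exact factorization (18) shows that every unit vector $w=\widehat Ew$ has the form $Rf+O(\tau)$, with $\|f\|_{\mathcal X}\le C\tau$. The invariant subspace of $\mathbf\Gamma$ is $\mathbf B\operatorname{Ran}\widehat E$, and Lemma 4 gives
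$$\mathbf Bw=w+O(\tau)=R\Pi f+O(\tau).$$
So $v_l=R\Pi f_l+O(\tau)$ with $\|f_l\|_{\mathcal X}\le C\tau$, and we may take $f_l$ real. This is (2), with $\Psi=(\Pi f_l)_l$.

The $f_l$ are bounded in $H^{2s}$. By Step 4 and (6), along subsequences they converge in $L^2$ to $\phi_l\circ\zeta_0$, where $(\phi_l)$ is an orthonormal basis of $\mathcal V$. By interpolation, $f_l-\phi_l\circ\zeta\to0$ in $H^r$ for every $r<2s$. The bounds on $\Pi$ in Appendix A.4 give the stated convergence in $H^1$ and $C^1$. ∎

## A.6 Proof of Theorem 2

By (14), the bound (2) also holds for the cellwise constant map $\Psi_b$. By the cell counts, there is an assignment that respects the cap and matches samples within cells. Its average cost is at most $C\tau^2$, so the same is true of the optimal assignment. Using the cap once more,
$$\frac1m\sum_{i>n}|\Psi_b(z_i)-\Psi_b(z_{j(i)})|^2\le C\tau^2. \tag{19}$$

Given $\eta'>0$, completeness lets us choose $\Lambda$ so that the coordinate functions of $\mathcal Z\subset\mathbb R^{k_0}$ are within $\eta'$ of $\mathcal V$ in $H^{2s}$. By Theorem 1, for large $N$ there is a bounded matrix $\mathbf M$ with
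$$\mathbf M\Psi(z)=z+\chi(z),\qquad\|\chi\|_{H^1}\le C\eta'.$$
The last constant does not depend on $\Lambda$. If $2s>1+k/2$, then also $\|\chi\|_{C^1}\le C\eta'$.

Fix a small constant $c_3$. Call a cell *good* if it contains a point at which the Hardy–Littlewood maximal function of $|\nabla\chi|$ is at most $c_3$. By the maximal inequality, the other cells have total volume at most $C(\eta'/c_3)^2$. If $2s>1+k/2$ and $\eta'$ is small, every cell is good.

The standard chaining of Poincaré inequalities (see Hajłasz, 1996) gives, for $z,z'$ in good cells,
$$|\chi_b(z)-\chi_b(z')|\le Cc_3(|z-z'|+b).$$
For small $c_3$, this implies $|z-z'|\le C|\Psi_b(z)-\Psi_b(z')|+Cb$.

Let $I$ consist of the unlabeled $i$ for which $z_i$ and $z_{j(i)}$ both lie in good cells. By the cell counts and the cap, $|I|\ge(1-\eta)m$ when $\eta'$ is small. The theorem follows from (19), since $b\le\tau$ and $g$ is Lipschitz. ∎

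## A.7 Proof of Theorem 3

Take a small patch of $\mathcal M$ that $\zeta_0$ maps into a chart of $\mathcal Z$. After permuting ambient coordinates, assume that the first chart coordinate is the ambient coordinate $z^1$. We perturb $\zeta_0$ by adding functions supported in the patch to this chart coordinate.

**(a)** This is the usual hypercube argument. Let $g$ be the inclusion. Place $\asymp N$ disjoint balls of radius $\asymp N^{-1/d}$ in the patch. On each, add a smooth bump of height $cN^{-2s/d}$ with an independent random sign. For small $c$, all the resulting pairs belong to $\mathcal F_N$.

With probability at least $c$, a given unlabeled sample lies in the inner half of a ball that contains no labeled sample. Given the data, its label then takes two equally likely values at distance at least $cN^{-2s/d}$. Any estimate misses by half this distance with probability at least $1/2$.

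For the term $N^{-1/k}$, keep $\zeta=\zeta_0$. Add to the inclusion signed bumps of height $cN^{-1/k}$ on balls of radius $\asymp N^{-1/k}$ in $\mathcal Z$, and argue in the same way.

**(b)** We use rapidly oscillating ridge functions, in the spirit of Barron's (1993) lower bound for linear approximation. Let $\chi$ be a cutoff in the patch that equals $1$ on an open set, and let $\Xi(x)=\chi(x)(1,x)$.

Draw $a$ from a smooth density supported in the unit ball of $\mathbb R^{1+d_0}$, and draw $\theta$ uniformly from $[0,2\pi]$. Let $\zeta_a$ be the perturbation of $\zeta_0$ by $N^{-\eta/3}a\cdot\Xi$, and let
$$g_\theta(z)=z+c\,\omega^{-1}\cos(\omega z^1+\theta)\,\mathbf e_1,\qquad\omega=N^{1/d+2\eta/3}.$$
These pairs belong to $\mathcal F_N$.

Condition on the samples, and put $\xi_j=\exp(\mathrm i\omega\zeta_a^1(x_j))$. Multiply the first coordinate of $\hat y_i-y_i$ by $e^{-\mathrm i\theta}\bar\xi_i$ and average. This gives
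$$\mathbb E_{a,\theta}|\hat y_i-y_i|\ge\frac c{2\omega}\Big|1-\sum_{j\le n}w_{ij}\,\mathbb E_a\xi_j\bar\xi_i\Big|.$$
With probability at least $c$, we have $\chi(x_i)=1$ and no labeled sample lies within $N^{-1/d}$ of $x_i$. Then $|\Xi(x_j)-\Xi(x_i)|\ge cN^{-1/d}$ for every $j\le n$.

Each $|\mathbb E_a\xi_j\bar\xi_i|$ is then the modulus of the Fourier transform of a fixed smooth density at a frequency of at least $cN^{\eta/3}$. It is smaller than every power of $N$, so the sum is $o(1)$. The average risk is therefore at least $c/\omega$, which proves (b). ∎

## A.8 Proof of Theorem 4

The two obstructions below are the bias and variance terms familiar from Singer (2006). Lemma 1, the bounds on $\hat\rho$ and $q$, and estimates (4) and (5) require only $\alpha<2/d$.

Let $\mathbf{PD}v=\mu v$, so that $|\mu|\le1$, and let $\mathcal E=\|v-R(\psi\circ\zeta)\|_N$. Fix a small $c_4>0$, and truncate the Fourier series of $\psi$ at frequency $N^{c_4}/h$. The discarded part, divided by $\epsilon N^{-2c_4}$, defines an admissible map on $H^2(S^1)$. So the truncation changes $R(\psi\circ\zeta)$ by $o(\epsilon)$. From now on $\psi$ is the truncated function, and $f=\psi\circ\zeta$.

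The unlabeled rows of $\mathbf{PD}$ are those of $\mathbf D$. Hence $G=(\mu-\hat D)f$ has norm at most $C\mathcal E+o(\epsilon)$ on the unlabeled samples. Since $\|G\|_{H^r}\le C_r(N^{c_4}/h)^r$ for every $r$, the part of $G$ above frequency $N^{2c_4}/h$ is uniformly negligible. Lemma 1(a) therefore gives $\|G\|\le C\mathcal E+o(\epsilon)$.

On this torus, $\nabla_xK=K\sin(y-x)/2\epsilon$, with the sine taken coordinatewise. Thus
$$\hat D[\sin(\cdot-x)](x)=2\epsilon\nabla\log q(x),\qquad\bar D[\sin(\cdot-x)](x)=0.$$
Apply (4) with $r=0$ to $f-f(x)-\nabla f(x)\cdot\sin(\cdot-x)$. The right side has $L^2$ norm at most $C\sigma\epsilon N^{2Jc_4}=o(\epsilon)$. Consequently,
$$\|(\mu-\bar D)f-2\epsilon\nabla\log q\cdot\nabla f\|\le C\mathcal E+o(\epsilon). \tag{20}$$

**Bias.** Test (20) against a function $\chi$ bounded in $H^1$. Since $\|\log q\|_\infty=o(1)$, integration by parts shows that the term with $q$ contributes $o(\epsilon)$. By (5),
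$$\Big|(\mu-1)\int\chi f+\epsilon\int\chi\,\Delta f\Big|\le C\mathcal E+o(\epsilon).$$
Take $\chi=\sin(x^2)\,\overline{\psi'(\zeta)}$. The angles $\zeta$ and $x^2$ are independent and uniform, and
$$\Delta f=-\psi''(\zeta)(1+\cos^2x^2)+\psi'(\zeta)\sin x^2.$$
So $\int\chi f=0$ and $\int\chi\,\Delta f=c\|\psi'\|^2$. Therefore $\mathcal E\ge c\epsilon$, which settles the case $\alpha\le2/(d+2)$.

**Variance.** The assumptions on $\psi$ give $\|f\|\ge c$. Taking $\chi=\bar f$ shows that $|1-\mu|\le C\mathcal E$. Then (20) gives
$$\epsilon\,\|\psi'(\zeta)\,\nabla q\cdot\nabla\zeta\|\le C\mathcal E.$$
Let $\xi=\hat\rho/\bar\rho-1$. Expanding $1/\hat\rho$ and using Lemma 1(b), we have uniformly
$$\nabla q=\nabla(\xi-\bar D\xi)+O(\sigma^2/h).$$

At each $x$, the quantity $\nabla(\xi-\bar D\xi)\cdot\nabla\zeta$ is an average of $N$ independent centered variables. Each variable is bounded by $Ch^{-d-1}$. Its variance is $\asymp h^{-d-2}$, because after rescaling it converges to a derivative of the difference of two distinct Gaussians. The average thus has standard deviation of order $\varsigma=(Nh^{d+2})^{-1/2}$, and $\sigma^2/h=o(\varsigma)$.

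By the Berry–Esseen theorem, the set on which this average is smaller than $\eta\varsigma$ in absolute value has expected volume at most $C\eta+o(1)$. This set does not depend on $\psi$. On the other hand, $\|\psi'\|_\infty\le C$ and $\|\psi'\|\ge c$, so $|\psi'(\zeta)|\ge c$ on a set of volume at least $c$. For small $\eta$, Markov's inequality gives, with probability at least $0.9$,
$$\mathcal E\ge c\,\epsilon\,\varsigma=cN^{-1/2+\alpha(d-2)/4}.$$
For $\alpha\ge2/(d+2)$, this is at least $cN^{-2/(d+2)}$. ∎
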